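# Following the Test Gradient from the Training Landscape Takes Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization-Aware Minimization (GAM) proposes to infer the test loss from the training loss landscape and then descend the inferred loss. It is derived for quadratics and applied to other losses on the ground that smooth functions are locally quadratic. We determine what any method of this kind can achieve for smooth losses. In dimension $d$, following the test gradient for $T$ steps from the training loss alone requires $\min\{2^{\Omega(T)},\Omega(\sqrt d/\log d)\}$ examples. This holds with access to the entire landscape, unlimited computation and the true prior. Full-batch gradient descent, run without and with noise, nearly matches the two terms. Stochastic gradient descent (SGD) needs only $O(T\log T)$ examples. On our instances SGD nearly minimizes the test loss, and no function of the training landscape can reliably do so. For losses that are only Lipschitz, we show that even finding a stationary point from the landscape requires $\tilde\Omega(d^{1/3})$ examples, although a one-pass method needs a constant number.

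## 1 Introduction

Many accounts of generalization assume that good parameters can be recognized from the shape of the training loss. Sharpness-Aware Minimization (SAM) looks for flat regions (Foret et al., 2021). GAM goes further: it treats the test loss as random and aims to descend its expectation given the training loss [GAM]. For quadratics, its authors argue that this expectation rescales the Hessian, and that its gradient is a training gradient at a perturbed point.

This raises a general question. Can some transformation of the training landscape supply the test gradient throughout training? At a point fixed in advance, the training gradient is already accurate. The difficulty is that the optimizer chooses its points using the same data. With $n$ examples, the standard argument keeps the training gradient accurate for only about $\log n$ steps. One might hope that the Bayesian correction lasts much longer.

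We show that, in high dimension and in the worst case, it gains at most a constant factor. The information needed to continue is present in the examples, and averaging their losses destroys it. We prove three results.

- **Exponential Separation:** We construct smooth problems on which every approximate gradient descent nearly minimizes the test loss in $T$ steps. Every method that sees only the training loss needs $2^{\Omega(T)}$ examples (Theorem 1).
- **Matching Algorithms:** Plain and noisy full-batch gradient descent are nearly optimal among all such methods, in the number of steps and in the dimension respectively (Theorem 2).
- **Stationary Points:** For Lipschitz losses, no such method finds stationary points of the test loss with a dimension-free sample size (Theorem 3).

## 2 Related Work

### 2.1 Sharpness-Aware and Full-Batch Methods

Flat minima and SAM can generalize poorly (Wen et al., 2023; Schliserman et al., 2025). So can empirical risk minimizers (Shalev-Shwartz et al., 2010; Feldman, 2016; Burla & Livni, 2026).

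Two earlier separations from SGD are closest to ours. Amir et al. (2021) show that local full-batch methods need $\Omega(\varepsilon^{-4})$ iterations on convex problems where SGD needs $O(\varepsilon^{-2})$. That gap concerns iterations, and it disappears with global access to the training loss. Kale, Sekhari and Sridharan (2021) prove sample complexity separations against regularized empirical risk minimization and against gradient descent. Our bounds cover every function of the training loss. The main one holds for smooth losses and is exponential.

### 2.2 Adaptive Estimation of Gradients

Livni (2022) asks how many examples are needed to supply accurate gradients to gradient descent, and proves polynomial lower bounds. When the individual examples are available, sample splitting gives a polynomial upper bound. Our upper bounds use standard stability arguments (Hardt et al., 2016; Bassily et al., 2016).

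The threshold $d\approx n^2$ is familiar from tracing attacks (Dwork et al., 2015). Lemma 1 is a form of the classical non-identifiability of Gaussian errors-in-variables models (Reiersøl, 1950). Our embedding uses oscillations at many scales, as in Assouad (1983), and a random projection of a manifold, as in Baraniuk and Wakin (2009).

## 3 The Cost of Using Only the Training Landscape

### 3.1 Problem Setup and Notation

A distribution over examples $z$ and a loss $\ell(\theta;z)$ on $\mathbb R^d$ define the test and training losses
$$L(\theta)=\mathbb E\,\ell(\theta;z),\qquad \tilde L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i),$$
where the $z_i$ are i.i.d. We call the losses *smooth* if every $\ell(\cdot;z)$ and its gradient are $1$-Lipschitz.

A **landscape rule** is a measurable, possibly randomized procedure whose only data-dependent input is the function $\tilde L$. It may know the loss, the sample size and the prior from which the distribution was drawn.

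A sequence $0=\theta_0,\theta_1,\dots,\theta_T$ is an **$\varepsilon$-accurate trajectory** if
$$\|\theta_{t+1}-\theta_t+\nabla L(\theta_t)\|\le\varepsilon\qquad\text{for all }t<T.$$
Each step is judged at its own starting point. The trajectory need not stay near exact gradient descent.

Throughout, $c$ and $C$ denote positive universal constants.

### 3.2 Averaging Confounds Signal with Noise

All our lower bounds start from one observation. Fix $\gamma>0$. Independently draw $\mu\sim N(0,I_D/D)$, a uniform sign $\sigma$, and a uniform $\rho\in[-1,1]$. An example is a pair
$$x=\mu+\zeta,\qquad a=\sigma\gamma\mu+\xi. \tag{1}$$
Here $\zeta,\xi\sim N(0,I_D/D)$ are jointly Gaussian with cross-covariance $\rho I_D/D$. They are drawn afresh for each example.

**Lemma 1.** *Given $m$ examples, let $\bar x=\frac1m\sum_i x_i$. Any guess of $\sigma$ based on $(\bar x,a_1,\dots,a_m)$ is correct with probability at most $(1+\gamma m)/2$.*

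*Proof.* Given $(\sigma,\rho)$, these vectors are centered and jointly Gaussian, with i.i.d. coordinates. In each coordinate, after scaling by $\sqrt D$,
$$\operatorname{Var}(\bar x)=1+\tfrac1m,\qquad \operatorname{Cov}(a_i,a_j)=\gamma^2+\mathbf 1_{i=j},\qquad \operatorname{Cov}(\bar x,a_i)=\sigma\gamma+\tfrac\rho m .$$
So their law depends only on $\sigma\gamma+\rho/m$. For the two signs, this number is uniform on two intervals of length $2/m$, offset by $2\gamma$. The total variation distance is at most $\gamma m$. ∎

Gradient descent on a test loss can nevertheless find $\sigma$. Fix an odd, nondecreasing $C^\infty$ function $\psi$ that is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Consider
$$\tfrac12\|U\|^2-\langle x,U\rangle+\tfrac12w^2-w\,\psi(\langle a,U\rangle/\gamma). \tag{2}$$
The first step moves $U$ to $\mu$. If $D\gg\gamma^{-2}$, the second moves $w$ near $\sigma$. The training loss depends only on $(\bar x,a_1,\dots,a_n)$, so it hides $\sigma$ when $n\ll1/\gamma$.

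### 3.3 No Transformation of the Training Loss Follows the Test Gradient for Long

The loss (2) has curvature of order $\gamma^{-2}$. Our main theorem removes this curvature at the price of $O(\log(1/\gamma))$ additional steps.

**Theorem 1.** *There are universal constants $\varepsilon,\alpha>0$ such that the following holds for every sufficiently large $n$. There are $d\le Cn^2\log^2n$, $T\le C\log n$, and a prior over distributions of smooth losses on $\mathbb R^d$ with two properties.*

*(i) For every distribution drawn from the prior, every $\varepsilon$-accurate trajectory satisfies*
$$L(\theta_T)\le\inf L+\alpha .$$

*(ii) For every sample size $m\le n$, the output $\hat\theta$ of every landscape rule satisfies*
$$\Pr\big[L(\hat\theta)\ge\inf L+40\alpha\big]\ge0.49 .$$

The proof is in Appendix A. The losses confine the iterates to a curved manifold that stores $U$. As a clock coordinate advances, the manifold repeatedly doubles the distance that corresponds to a given change in $U$. After $\log_2(1/\gamma)$ doublings, the steep function in (2) has bounded derivatives as a function of the parameters.

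Part (ii) places no restriction on how $\hat\theta$ is found. It applies to global search as well as to iterative methods.

### 3.4 Two Classical Algorithms Nearly Match the Lower Bound

Fix $\varepsilon$ as in Theorem 1. Let $n^*(T,d)$ be the least sample size at which some landscape rule outputs an $\varepsilon$-accurate trajectory of length $T$ with probability at least $2/3$, for every distribution of smooth losses on $\mathbb R^d$.

**Theorem 2.** *For all $T,d\ge2$,*
$$c\min\Big\{2^{cT},\ \frac{\sqrt d}{\log d}\Big\}\ \le\ n^*(T,d)\ \le\ C\min\Big\{4^T,\ \sqrt{T(d+\log T)}\Big\}.$$
*The two upper bounds are attained by full-batch gradient descent without and with Gaussian noise. SGD with fresh minibatches achieves the same guarantee with $CT\log T$ examples in every dimension.*

Appendix B contains the proof. In particular, $\sup_d n^*(T,d)=2^{\Theta(T)}$. At $T=\lceil C\log d\rceil$, the cost is $\sqrt d$ up to logarithmic factors.

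### 3.5 Without Smoothness, Even Stationary Points Are Hidden

The usual goal for Lipschitz non-convex losses is a **$(\delta,\epsilon)$-stationary point**. This is a point $\theta$ for which the convex hull of $\{\nabla L(\theta'):\|\theta'-\theta\|\le\delta\}$ contains a vector of norm at most $\epsilon$.

Suppose the losses are continuously differentiable and $1$-Lipschitz, and $L(0)-\inf L\le1$. Then a one-pass gradient method finds such a point with probability $2/3$ from $O(\delta^{-1}\epsilon^{-3})$ examples, in every dimension (Cutkosky et al., 2023). No landscape rule has a comparable guarantee.

**Theorem 3.** *There are universal constants $\delta,\epsilon>0$ such that the following holds for all sufficiently large $n$ and all $m\le n$. In some dimension $d\le Cn^3\log n$, there is a prior over distributions satisfying the assumptions above under which every landscape rule with $m$ examples finds a $(\delta,\epsilon)$-stationary point with probability $o(1)$ as $n\to\infty$.*

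The proof is in Appendix C. Following Shalev-Shwartz et al. (2010) and Feldman (2016), we hide the correct direction among directions that fit the sample by chance. Their constructions can be solved by regularization. Here the confounding of Section 3.2 removes all evidence that distinguishes the correct direction.

## 4 Results

### 4.1 SGD Outperforms Every Landscape Rule

The table lists the worst-case number of examples needed at constant accuracy.

| Task | One-pass gradient method | Best landscape rule |
|---|---|---|
| $T$ accurate steps, smooth losses, arbitrary dimension | $O(T\log T)$ | $2^{\Theta(T)}$ |
| $C\log d$ accurate steps, smooth losses on $\mathbb R^d$ | $O(\log d\log\log d)$ | $\tilde\Theta(\sqrt d)$ |
| Stationary point, Lipschitz losses on $\mathbb R^d$ | $O(1)$ | $\tilde\Omega(d^{1/3})$ |

### 4.2 Consequences for the Expected Test Loss

Landscape rules include full-batch SAM, Gibbs sampling, and selection by any fixed regularizer or any flatness measure of $\tilde L$. They include GAM's perturbed gradients of $\tilde L$, with any number of perturbations and any coefficients computed from $\tilde L$.

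They also include the ideal that GAM approximates, namely gradient descent on $\bar L=\mathbb E[L\mid\tilde L]$ under the true prior. For the prior of Theorem 1, with probability at least $0.49$, this method reaches a point with $\|\nabla\bar L-\nabla L\|>\varepsilon$ within $C\log n$ steps. By Theorem 2, the uncorrected training gradient already stays accurate for $\frac12\log_2n-O(1)$ steps with probability $2/3$.

GAM's derivation assumes an unbiased training loss and a form of rotation invariance. Our training loss is unbiased. Our prior can also be made rotation invariant by composing the losses with a uniformly random rotation. This preserves (i). It preserves (ii) because a landscape rule could draw the rotation itself.

## 5 Discussion

The step from quadratic to smooth losses is not harmless. For smooth losses, conditioning on the training landscape can require exponentially more data than running SGD on the examples. Hence no theory that describes the output of SGD as a function of the training loss can hold for all smooth problems.

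Our bounds do not cover methods that see minibatches separately, including the practical versions of SAM and GAM. In (1), the covariance between $\bar x$ from one batch and $a_i$ from another is $\sigma\gamma$, with no confounding. An auxiliary minibatch can therefore supply information that the Bayesian ideal lacks.

The results are worst-case, and several questions remain open. We do not know whether a bounded number of minibatch landscapes can follow the test gradient with polynomially many examples. We do not know whether the exponential bound holds for merely finding stationary points of smooth losses. The exponent $1/3$ in Theorem 3 may also be improvable.

## A Proof of Theorem 1

Set $\gamma=1/(100n)$, $D=10^5/\gamma^2$ and $J=\lceil\log_2(1/\gamma)\rceil$. We will choose constants $\lambda$ (small), $K$ (large) and $\eta$ (small), in that order. The constants in $C$ and $O(\cdot)$ do not depend on them unless stated. The notation $o(1)$ refers to $n\to\infty$.

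### A.1 A Bounded Map That Preserves Small Distances

**Lemma 2.** *There is a $C^\infty$ map $\varphi:\mathbb R^D\to\mathbb R^N$, with $N\le CD\log D$, such that for all $V,v$,*
$$\|\varphi(V)\|=1,\qquad \tfrac14\|v\|\le\|\varphi'(V)v\|\le4\|v\|,\qquad \|\varphi''(V)[v,v]\|\le C\|v\|^2 .$$

*Proof.* There is a multiset of $B\le CD^2$ vectors $\omega\in\{\pm1\}^D$ whose uniform distribution has unbiased, 4-wise independent coordinates (Alon et al., 1986). Put
$$\varphi_0(V)=B^{-1/2}\big(\cos\langle\omega,V\rangle,\ \sin\langle\omega,V\rangle\big)_\omega .$$
Then
$$\|s\varphi_0+\varphi_0'v\|^2=s^2+\|v\|^2,\qquad \|\varphi_0''[v,v]\|^2=\mathbb E_\omega\langle\omega,v\rangle^4\le3\|v\|^4 .$$

Consider all vectors of these two forms with $s^2+\|v\|^2\le1$. By periodicity we may take $V\in[0,2\pi]^D$. The vectors are $\operatorname{poly}(D)$-Lipschitz functions of $(V,s,v)$. They therefore have a $1/(100\sqrt B)$-net of size $\exp(O(D\log D))$.

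By the Johnson–Lindenstrauss lemma (Achlioptas, 2003), some matrix $\Pi$ with $N=O(D\log D)$ rows and entries $\pm N^{-1/2}$ preserves all norms in this net within $10\%$. Also $\|\Pi\|\le\sqrt{2B}$. So $\varphi_1=\Pi\varphi_0$ satisfies
$$\tfrac12\le\frac{\|s\varphi_1+\varphi_1'v\|}{\sqrt{s^2+\|v\|^2}}\le2,\qquad \|\varphi_1''[v,v]\|\le2\|v\|^2 .$$
Take $\varphi=\varphi_1/\|\varphi_1\|$. The first derivative bounds follow from $\|\varphi'v\|=\min_s\|s\varphi_1+\varphi_1'v\|/\|\varphi_1\|$. The second derivative bound follows from the chain rule. ∎

### A.2 The Magnifying Manifold

Fix a nondecreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $p=(\tau,U)\in\mathbb R\times\mathbb R^D$, define
$$Y(p)=\big(\tau,\ U,\ \chi(\tau-1)\varphi(2U),\ \dots,\ \chi(\tau-J)\varphi(2^JU)\big).$$
Its image $\mathcal M$ is a graph, and hence a closed submanifold.

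Put $\Lambda(\tau)=2^{\min(J,\max(\tau,0))}$. The *local coordinates at $p$* of a point $(\tau',U')$ are $(\tau',\Lambda(\tau)U')$. We use three facts.

- **(Y1)** In local coordinates at $p$, on the slab $|\tau'-\tau|\le1$, the Jacobian $Y'$ is $C$-Lipschitz and has singular values in $[1/C,C]$.
- **(Y2)** The vector $\partial_\tau Y$ is orthogonal to the range of $\partial_UY$.
- **(Y3)** For $\tau\le1$, we have $Y(p)=(\tau,U,0)$.

Fact (Y3) is immediate, and (Y2) follows from $\|\varphi\|=1$. For the upper bounds in (Y1), only blocks $j<\tau'$ are nonzero, and at most one has a varying factor $\chi$. Over these blocks, the sums of $2^j/\Lambda(\tau)$ and of its square are bounded. For the lower bound, use (Y2), the first coordinate, and the last block with $\chi=1$. If there is no such block, use the block $U$.

**Lemma 3.** *There is a universal $r_0\in(0,1]$ such that, if $s=\|Y(p')-Y(p)\|\le r_0$, then in local coordinates at $p$,*
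$$\|p'-p\|\le Cs,\qquad \|Y(p')-Y(p)-Y'(p)(p'-p)\|\le Cs^2 .$$

*Proof.* The first two blocks give $|\tau'-\tau|\le s$ and $\|U'-U\|\le s$. By Lemma 2 and Taylor's theorem, there is a universal $r_1\le1$ such that $\|\varphi(V')-\varphi(V)\|\ge\|V'-V\|/8$ whenever $\|V'-V\|\le r_1$. Take $r_0=r_1/16$.

Let $j^*$ be the last block with $\chi=1$ at both points, or $0$ if there is none. We claim that $2^j\|U'-U\|\le8s$ for $0\le j\le j^*$. This holds for $j=0$. If it holds for $j-1$, then $2^j\|U'-U\|\le16s\le r_1$, and block $j$ improves this bound to $8s$.

Since $\Lambda(\tau)\le8\cdot2^{j^*}$, the first inequality follows. The second follows from (Y1) and Taylor's theorem. ∎

For a universal $r>0$ and all $y,y'\in\mathcal M$, we conclude that
$$\operatorname{dist}(y'-y,\ T_y\mathcal M)\le\frac{\|y'-y\|^2}{2r}.$$
For pairs farther apart than $r_0$, this only requires $r\le r_0/2$.

By Federer (1959, Theorems 4.18 and 4.8), this inequality has the following consequences. Write $\Delta(y)=\operatorname{dist}(y,\mathcal M)$. Every $y$ with $\Delta(y)<r$ has a unique nearest point $\pi y\in\mathcal M$, and $\nabla(\Delta^2)(y)=2(y-\pi y)$. The map $\pi$ is $2$-Lipschitz on $\{\Delta\le r/2\}$.

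We may decrease $r$, and we assume $r\le1/100$. The *label* of $y$ is the pair $(\tau,U)$ with $\pi y=Y(\tau,U)$.

### A.3 Reading the Hidden Sign Smoothly

**Lemma 4.** *If $r$ is a small enough universal constant, then for every $\|a\|\le2$ there is a function $\Psi_a$ on the ambient space with these properties.*

*(a) $|\Psi_a|\le1$, and both $\Psi_a$ and its gradient are $C$-Lipschitz.*

*(b) If $\Psi_a(y)\ne0$, then $\Delta(y)\le r/2$, the label of $y$ has $\tau>J$, and $\Psi_a(y)$ has the sign of $\langle a,U\rangle$.*

*(c) If $\Delta(y)\le r/4$, $\tau\ge J+1$ and $|\langle a,U\rangle|\ge\gamma/2$, then $\Psi_a(y)=\operatorname{sign}\langle a,U\rangle$.*

*Proof.* We use the dimension-free Whitney extension theorem (Wells, 1973; Azagra et al., 2018). Suppose a function $f$ and a vector field $G$ on a subset of Euclidean space satisfy
$$\|G(y')-G(y)\|\le M\|y'-y\|,\qquad |f(y')-f(y)-\langle G(y),y'-y\rangle|\le M\|y'-y\|^2 . \tag{3}$$
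Then $f$ has an extension $\tilde f$ whose gradient extends $G$ and is $CM$-Lipschitz.

Define $f$ on $\mathcal M$ by
$$f(Y(\tau,U))=\chi(\tau-J)\,\psi(\langle a,U\rangle/\gamma).$$
It vanishes unless $\tau>J$, where $\Lambda=2^J\ge1/\gamma$. So $f\circ Y$ has first and second derivatives bounded by $C$ in local coordinates, on each slab in (Y1).

Let $G=Y'(Y'^\top Y')^{-1}\nabla(f\circ Y)$ be the tangential gradient. By (Y1), it is bounded by $C$ and is $C$-Lipschitz in local coordinates. Lemma 3 and Taylor's theorem give (3) with $M=C$ for pairs within distance $r_0$. For other pairs, (3) follows from the bounds on $f$ and $G$.

The extension has gradient at most $C$ within distance $1$ of $\mathcal M$. Decrease $r$ so that $|\tilde f(y)-f(\pi y)|\le1/8$ whenever $\Delta(y)<r$. Let $\kappa$ be a $C^\infty$ cutoff with values in $[0,1]$, equal to $1$ below $r^2/16$ and $0$ above $r^2/4$. Then
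$$\Psi_a(y)=\kappa(\Delta(y)^2)\,\psi(\tilde f(y))$$
satisfies (a) by the chain rule. It satisfies (b) because $\psi=0$ on $[-\frac14,\frac14]$. It satisfies (c) because $|\tilde f(y)|\ge7/8$ there. ∎

### A.4 The Losses

Use the prior and examples of (1), conditioned on $\|\mu\|\in[0.99,1.01]$. This event has probability $1-o(1)$.

Put $\hat x=x\mathbf 1_{\|x\|\le3}$. For each distribution drawn from the prior, its mean $\mu'$ satisfies $\|\mu'-\mu\|=o(1)$. Let $\hat a$ be the point nearest to $a$ in a fixed finite $(\gamma/100)$-net of the ball of radius $2$. This rounding makes the loss measurable in $z$.

In any dimension, let $H(u)=\frac12\|u\|^2$ for $\|u\|\le2$, and $H(u)=2\|u\|-2$ otherwise. Let $\nu$ be a nondecreasing $C^\infty$ function that equals $s/2$ for $s\le r^2/16$ and is constant for $s\ge r^2/4$.

Write $\theta=(y,w)$ with $w\in\mathbb R$, and let $y_\tau,y_U$ be the first two blocks of $y$. Define
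$$\ell(\theta;z)=b\,\nu(\Delta(y)^2)+\eta F(\theta;z),$$
$$F(\theta;z)=H(y_\tau-J-2)+H(y_U)-\langle\hat x,y_U\rangle-\lambda\big(\cos w+\Psi_{\hat a}(y)\sin w\big).$$

Both $\nu(\Delta^2)$ and $F$ are $C$-Lipschitz with $C$-Lipschitz gradients. So the losses are smooth for a small universal $b\in(0,1)$ and all small $\eta$. The dimension is $2+D+JN\le Cn^2\log^2n$.

We start at $(Y(-K,0),0)$, which a translation moves to the origin. Set $\varepsilon=\eta^2$ and $\alpha=\eta\lambda/100$.

Fix a distribution from the prior. Put $\bar\Psi(y)=\sigma\,\mathbb E\Psi_{\hat a}(y)$ and $v=\sigma w$. For a constant $L_0$,
$$L-L_0=b\,\nu(\Delta^2)+\eta H(y_\tau-J-2)+\eta Q(y_U)+\eta\lambda\big(\sqrt2-\cos v-\bar\Psi(y)\sin v\big), \tag{4}$$
where $Q(u)=H(u)-\langle\mu',u\rangle+\frac12\|\mu'\|^2$. The function $Q$ is convex and equals $\frac12\|u-\mu'\|^2$ for $\|u\|\le2$. All four terms in (4) are nonnegative.

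Suppose $\|U-\mu'\|\le0.2$. Then $\langle U,\mu\rangle\ge0.78$ and $\|U\|\le1.22$. Chebyshev's inequality gives
$$\Pr\big[|\langle\xi,U\rangle|>\gamma/4\big]\le\frac{24}{\gamma^2D}=2.4\cdot10^{-4}.$$
Also $\|a\|\le2$ with probability $1-o(1)$. So $\sigma\langle\hat a,U\rangle\ge\gamma/2$ with probability at least $0.999$.

Lemma 4 now shows that, whenever $\|y_U-\mu'\|\le0.1$,
$$\bar\Psi(y)\ge-0.001. \tag{5}$$
If in addition $\Delta(y)\le r/4$ and the label has $\tau\ge J+1$, then
$$\bar\Psi(y)\ge0.998. \tag{6}$$

### A.5 Every Accurate Trajectory Succeeds

Let $(y_t,w_t)$ be an $\varepsilon$-accurate trajectory. Take $T=\lceil C_1(K+J+1/\lambda)/\eta\rceil$ for a large universal $C_1$. Once $\lambda,K,\eta$ are fixed, $T=O(\log n)$ and $\eta T/2^J=o(1)$.

**Reduction to the manifold.** Write $q_t=y_t-\pi y_t$ and $\bar F=\mathbb EF$. As long as $\|q_t\|\le r/4$,
$$y_{t+1}=\pi y_t+(1-b)q_t-\eta\nabla_y\bar F(\theta_t)+O(\eta^2). \tag{7}$$
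Thus $\|q_{t+1}\|\le(1-b)\|q_t\|+C\eta$. Since $q_0=0$, induction gives $\|q_t\|\le C\eta\le r/4$ for all $t$.

Let $p_t=(\tau_t,U_t)$ be the label of $y_t$. Work in local coordinates at $p_t$, and put $A=Y'(p_t)$. By (7), $\pi y_{t+1}-\pi y_t=O(\eta)$. Lemma 3 then gives $p_{t+1}-p_t=O(\eta)$ and
$$\pi y_{t+1}-\pi y_t=A(p_{t+1}-p_t)+O(\eta^2).$$

The vector $q_t$ is normal at $p_t$, so $A^\top q_t=0$. The vector $q_{t+1}$ is normal at $p_{t+1}$, and $Y'(p_{t+1})=A+O(\eta)$, so $A^\top q_{t+1}=O(\eta^2)$. Multiplying (7) by $A^\top$ yields
$$A^\top A\,(p_{t+1}-p_t)=-\eta A^\top\nabla_y\bar F(\theta_t)+O(\eta^2). \tag{8}$$

By (Y2), $A^\top A$ is block diagonal. The blocks $y_\tau,y_U$ differ from the label by $O(\eta)$. By Lemma 4(b), $\nabla\bar\Psi(y_t)=0$ when $\tau_t<J$. For $\eta\le\lambda$, equation (8) therefore gives
$$\tau_{t+1}=\tau_t-\frac{\eta}{g_t}\big(H'(\tau_t-J-2)+O(\lambda)\big),\qquad g_t\in[1,C], \tag{9}$$
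$$\|U_{t+1}-U_t\|\le\frac{C\eta}{\Lambda(\tau_t)}\big(\|U_t-\mu'\|+\eta+\lambda\mathbf 1_{\tau_t\ge J}\big). \tag{10}$$

**The clock.** For small $\lambda$, equation (9) shows that $\tau_t$ increases by between $\eta/C$ and $3\eta$ per step until it reaches $J+1$. It then stays in $[J+1,J+3]$. After a further $C/(\eta\lambda)$ steps, it satisfies $|\tau_t-J-2|\le C\lambda$ and continues to do so.

**The stored vector.** While $\tau_t\le1$, (Y3) and (8) give
$$U_{t+1}=U_t-\eta(\nabla H(U_t)-\mu')+O(\eta^2).$$
By induction, $U_t=(1-(1-\eta)^t)\mu'+O(\eta)$ during this phase. The phase lasts at least $K/(3\eta)$ steps. At its end, $\|U_t-\mu'\|\le C(e^{-K/3}+\eta)$.

The clock spends $O(1/\eta)$ steps in each unit interval below $J$. Summing over all remaining steps up to $T$,
$$\sum_t\frac{\eta}{\Lambda(\tau_t)}\le C+\frac{\eta T}{2^J}.$$
The last term of (10) contributes $o(1)$ in total. The discrete Grönwall inequality now gives, at all remaining steps,
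$$\|U_t-\mu'\|\le C(e^{-K/3}+\eta)+o(1)\le\lambda,$$
for large $K$, small $\eta$ and large $n$.

**The hidden sign.** The last coordinate obeys
$$v_{t+1}=v_t-\eta\lambda\big(\sin v_t-\bar\Psi(y_t)\cos v_t\big)+e_t,\qquad |e_t|\le\eta^2 .$$
Assume $\eta\le\lambda/1000$. Since $|\bar\Psi|\le1$, the step points toward zero whenever $0.9\le|v_t|\le1$. So $|v_t|\le1$ throughout.

Once $\tau_t\ge J+1$, (6) applies. Using $\sin v-\cos v=\sqrt2\sin(v-\pi/4)$, we get
$$|v_{t+1}-\pi/4|\le(1-\eta\lambda/2)\,|v_t-\pi/4|+0.003\,\eta\lambda .$$
Hence $|v_T-\pi/4|\le0.01$.

Substituting these bounds into (4), for small enough $\lambda$ and then $\eta$,
$$L(\theta_T)-L_0\le C\eta^2+C\eta\lambda^2+0.003\,\eta\lambda\le\alpha. \tag{11}$$
Since $L\ge L_0$ everywhere, this proves (i).

### A.6 Every Landscape Rule Fails

Take $\lambda\le1/100$, and consider any $\theta$ with $\sin(\sigma w)\le0$.

- If $\|y_U-\mu'\|\ge0.1$, the third term of (4) is at least $\eta/200\ge0.5\,\eta\lambda$.
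- Otherwise, (5) shows that the fourth term is at least $(\sqrt2-1.001)\eta\lambda\ge0.41\,\eta\lambda$.

By (11), $\inf L\le L_0+\alpha$. In both cases, therefore, $L(\theta)\ge\inf L+40\alpha$. So any output with smaller excess loss reveals $\sigma$ as the sign of $\sin w$.

Remove the conditioning on $\|\mu\|$, which changes probabilities by $o(1)$. With probability $1-o(1)$, we have $\hat x_i=x_i$ for every $i\le m$. On this event, $\tilde L$ is a fixed function of $(\bar x,a_1,\dots,a_m)$. By Lemma 1, the rule reveals $\sigma$ with probability at most $0.505+o(1)\le0.51$. This proves (ii). ∎

## B Proof of Theorem 2

**Lower bound.** Suppose $n$ is large, $Cn^2\log^2n\le d$ and $C\log n\le T$. Pad the instance of Theorem 1 with unused coordinates. An accurate trajectory stays accurate when we drop those coordinates and truncate it to the length in Theorem 1.

By (i), its endpoint has excess loss at most $\alpha$. By (ii), no landscape rule with at most $n$ examples achieves this with probability $2/3$. Taking the largest admissible $n$ gives the bound. If no large $n$ is admissible, the bound is trivial for small $c$.

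**Gradient descent.** Let $\theta_t^\circ$ and $\theta_t$ be the gradient descent iterates for $L$ and $\tilde L$. Put $e_t=\|\nabla\tilde L(\theta_t^\circ)-\nabla L(\theta_t^\circ)\|$. The points $\theta_t^\circ$ are deterministic, so $\mathbb Ee_t\le n^{-1/2}$.

By smoothness, both $\|\theta_{t+1}-\theta^\circ_{t+1}\|$ and $\|\nabla\tilde L(\theta_t)-\nabla L(\theta_t)\|$ are at most $2\|\theta_t-\theta_t^\circ\|+e_t$. Every gradient error is therefore at most $\sum_{t<T}2^{T-1-t}e_t$. This sum has mean at most $2^T/\sqrt n$. By Markov's inequality, $n\ge9\cdot4^T/\varepsilon^2$ suffices.

**Noisy gradient descent.** Add independent $N(0,s^2I_d)$ noise to each step, where $s=\varepsilon/(C\sqrt{d+\log T})$. Put $R_t=\|\nabla\tilde L(\theta_t)-\nabla L(\theta_t)\|$.

For the analysis, let $R_t'$ be $R_t$ plus independent $N(0,s^2)$ noise, and let $t^*$ maximize $R_t'$. With probability at least $0.8$, all added vectors have norm at most $\varepsilon/2$, and $\max_tR_t\le R_{t^*}+\varepsilon/4$.

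Replace $z_i$ by an independent copy. Given the past, this moves the mean of $(\theta_{t+1},R_t')$ by at most $2\sqrt2/n$. The chain rule for relative entropy and Pinsker's inequality show that the law of $\theta_{t^*}$, given the examples, moves by at most $\sqrt{2T}/(ns)$ in total variation.

Let $G_i=\nabla\ell(\cdot;z_i)-\nabla L$, so that $\|G_i\|\le2$. For $j\ne i$, the inner product $\langle G_i,G_j\rangle$ has mean zero at the point selected by the modified run. Hence
$$\mathbb ER_{t^*}^2=\frac1{n^2}\sum_{i,j}\mathbb E\langle G_i(\theta_{t^*}),G_j(\theta_{t^*})\rangle\le\frac4n+\frac{8\sqrt{2T}}{ns}.$$
For $n\ge C\varepsilon^{-3}\sqrt{T(d+\log T)}$, Markov's inequality gives $R_{t^*}\le\varepsilon/4$ with probability at least $0.9$. The trajectory is then $\varepsilon$-accurate with probability at least $0.7$.

**SGD.** Use $C\varepsilon^{-2}\log T$ fresh examples at each step. Given the past, the norm of the gradient error has mean at most $\varepsilon/2$. McDiarmid's inequality and a union bound make all $T$ errors at most $\varepsilon$ with probability at least $2/3$. ∎

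## C Proof of Theorem 3

**Construction.** Set $\gamma=1/n$, $p=n^{-3}$, $M=n^{3n+1}$ and $k=200n^2$. Take $D=\lceil Cn^3\log n\rceil$ with $C$ large.

Since $D\ge C'k\log M$ for a large constant $C'$, there are vectors $v_1,\dots,v_M\in\mathbb R^D$ such that any $k$ of them have Gram eigenvalues in $[0.98,1.02]$ (Baraniuk et al., 2008). In particular, $\|v_g\|\le1.01$ and $\|v_g-v_h\|\ge1.4$ for $g\ne h$. Moreover,
$$\#\{g:|\langle v_g,W\rangle|>\gamma/10\}<k\qquad\text{whenever }\|W\|\le1.1. \tag{12}$$

The prior draws $g^*$ uniformly from $[M]$, and draws independent vectors $\mu_g\sim N(0,I_D/D)$. We condition on all $\|\mu_g\|\in[0.99,1.01]$ and all $|\langle\mu_g,\mu_h\rangle|\le0.01$ for $g\ne h$. This event has probability $1-o(1)$.

An example has a set $A\subseteq[M]$ that contains $g^*$ and contains each other index independently with probability $p$. It also has fresh independent vectors $\xi_g\sim N(0,I_D/D)$, which define
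$$a_g=\gamma\mu_g+\xi_g,\qquad x=\mu_{g^*}-\gamma m\,\xi_{g^*}.$$
Replace any of $x,a_1,\dots,a_M$ by zero if its norm exceeds $3$. With probability $1-o(1)$, this never happens in the sample. The mean $\mu'$ of $x$ satisfies $\|\mu'-\mu_{g^*}\|=o(1)$.

Write $s_\pm=\max(\pm s,0)$, and define
$$\Phi(U,W)=\max_{g\in A}\big(\langle a_g,U\rangle+\langle v_g,W\rangle_+\big)-\max_{g\in A}\big(\langle a_g,U\rangle+\langle v_g,W\rangle_-\big).$$
Let $\tilde\Phi$ be its convolution with a $C^\infty$ probability density supported in the ball of radius $\gamma/1000$. With $H$ as in Appendix A.4, use the loss
$$\ell(U,W;z)=100\big(H(U)-\langle x,U\rangle\big)+H(W)-\tfrac12\tilde\Phi(U,W).$$

The gradients of $\frac12\tilde\Phi$ in $U$ and $W$ have norms at most $3$ and $1.01$. Also $|\Phi|\le1.01\|W\|$. So the loss is continuously differentiable and $C$-Lipschitz, and $L(0)-\inf L\le C$. We analyze this loss with $\delta=10^{-3}$ and $\epsilon=10^{-2}$. Dividing the loss and $\epsilon$ by $C$ gives the stated normalization.

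**A stationary point reveals $g^*$.** Let $(U,W)$ be $(\delta,\epsilon)$-stationary. Since $\nabla H$ is $1$-Lipschitz,
$$100\|\nabla H(U)-\mu'\|\le\epsilon+100\delta+3,\qquad \|\nabla H(W)\|\le\epsilon+\delta+1.01 .$$
We have $\nabla H(u)=u$ whenever $\|\nabla H(u)\|<2$. Thus every $(U',W')$ within distance $\delta$ satisfies $\|U'-\mu_{g^*}\|\le0.05$ and $\|W'\|\le1.1$.

Fix such a point. A fresh example has the following properties with probability $1-o(1)$, uniformly in the point.

- No vector is replaced by zero.
- Every $g$ has $|\langle\xi_g,U'\rangle|\le\gamma/10$. The failure probability is at most $2Me^{-c\gamma^2D}$.
- Every $g\in A\setminus\{g^*\}$ has $|\langle v_g,W'\rangle|\le\gamma/10$. By (12), the failure probability is at most $kp$.

On this event, the term of $g^*$ in each maximum is at least $0.8\gamma$, and every other term is at most $0.3\gamma$. So $g^*$ attains both maxima throughout the ball of radius $\gamma/100$ around $(U',W')$. On that ball, $\Phi(U,W)=\langle v_{g^*},W\rangle$.

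Gradients are bounded on the remaining event, so
$$\nabla_WL(U',W')=W'-\tfrac12v_{g^*}+o(1).$$
Stationarity gives $\|W-\frac12v_{g^*}\|\le\epsilon+\delta+o(1)$. Since the $v_g$ are separated, $W$ determines $g^*$.

**The landscape does not reveal $g^*$.** Remove the conditioning and the replacement of large vectors, at a cost of $o(1)$ in probability. The training loss is then a function of $\bar x$, the vectors $a_{i,g}$ and the sets $A_i$. Give all of these to the rule.

Given $g^*$, the vectors are jointly Gaussian and independent of the sets. In each coordinate,
$$D\cdot\operatorname{Cov}(\bar x,a_{i,g^*})=\gamma-\frac{\gamma m}{m}=0 .$$
The covariances of $\bar x$ with the other $a_{i,g}$ also vanish. The variance of $\bar x$ and the covariances among the $a_{i,g}$ do not depend on $g^*$. So the vectors are independent of $(g^*,A_1,\dots,A_m)$.

Given the sets, $g^*$ is uniform on $I=\bigcap_iA_i$. The size of $I$ has law $1+\operatorname{Bin}(M-1,p^m)$. Any guess of $g^*$ is therefore correct with probability at most
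$$\mathbb E\frac1{|I|}=\frac{1-(1-p^m)^M}{Mp^m}\le\frac1n .$$
Hence the rule finds a stationary point with probability $o(1)$. ∎
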